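\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\alg}{^{\mathrm{alg}}}
\newcommand{\du}{\langle u\rangle}

\begin{document}
\title{Locally identifiable reparametrizations of rational ODE models\\ in randomized polynomial time,\\ and global ones for triangular-affine models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When input-output (IO) data do not determine the parameters of an ODE model, one looks for another model with the same IO-equations and identifiable parameters. Meshkat, Ovchinnikov, and Scanlon gave an algorithm for this task that rests on differential elimination and polynomial system solving. We show that a locally IO-identifiable reparametrization of every rational model can be computed in randomized polynomial time. The new model has the fewest possible states and parameters and contains no derivatives of the inputs. It is returned as a straight-line program, with an algebraic change of variables in implicit form. We also remove the monomial support hypothesis from their global result, by a search that halts exactly when a globally IO-identifiable reparametrization exists. We then prove that one always exists, with a rational change of variables, for a class of nonlinear models that we call triangular-affine. The class contains all models that are affine in their unmeasured states, and for these we compute straight-line programs for the new equations in randomized polynomial time. Among models whose outputs are states and whose equations are polynomial in the unmeasured states, we find exactly which bounds on the number of unmeasured states and on the degree guarantee existence.
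\end{abstract}

\section{Introduction}
A parameter of an ODE model
\begin{equation}\label{eq:model}
\Sigma(\alpha):\quad
\begin{cases}
x'=f(x,\alpha,u),\\
y=g(x,\alpha,u)
\end{cases}
\end{equation}
is globally IO-identifiable if it is determined by the differential equations that relate the inputs $u$ to the outputs $y$. It is locally IO-identifiable if these equations leave finitely many values for it. Many models have parameters that are neither, and such parameters cannot be estimated. A reparametrization repairs this by changing the states and parameters while keeping the IO-equations.

Our starting point is \cite[Theorem~1]{MOS}. It gives an algorithm that finds a locally IO-identifiable reparametrization of any rational model, possibly involving derivatives of the inputs. The theorem has two conditional supplements. The new states are algebraic in $x$ and $\alpha$ if the total order $d$ of the IO-equations equals the number $n$ of states. A globally IO-identifiable reparametrization is found if there is one whose Lie derivatives use only monomials present in the original Lie derivatives. No complexity bound is given, and the authors name the computation of IO-equations and polynomial system solving as the bottlenecks.

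We strengthen this theorem as follows.
\begin{itemize}
\item We solve the local problem by a Monte Carlo algorithm of polynomial bit complexity, which avoids both bottlenecks (Theorem~\ref{thm:main}(a)). The new model has the minimal numbers of states and parameters and no derivatives of the inputs. Its states are algebraic in $x$ and $\alpha$ whether or not $d=n$. The change of variables is given implicitly.
\item We remove the condition on monomial supports (Theorem~\ref{thm:main}(b)). The procedure is a search, with no complexity bound, that halts exactly when a globally IO-identifiable reparametrization exists.
\item We prove that every triangular-affine model (Definition~\ref{def:ta}) has a globally IO-identifiable and globally observable reparametrization by a rational change of variables (Theorem~\ref{thm:exist}). Existence was proved for linear models in \cite[Theorem~2]{MOS}. Our class also contains all the nonlinear examples of \cite[Section~V]{MOS}. For models that are affine in the unmeasured states, we compute programs for the new equations in randomized polynomial time (Theorem~\ref{thm:fast}).
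\end{itemize}

Several earlier results are close to ours. In \cite{OPPS}, a locally IO-identifiable model of the same shape as the original is obtained by specializing parameters, using IO-equations and polynomial system solving. That paper also gives a model with no globally IO-identifiable reparametrization. The passage from local to global identifiability is studied in \cite{FOS}, first for one state and then in higher dimension. Generators of the observation field \cite{DPR} lead to globally identifiable models, but these may carry algebraic constraints \cite{SI}, whereas ours are unconstrained ODE systems. The link between realization and unirationality goes back to Forsman \cite{Forsman}. Pavlov and Pogudin \cite[Theorem~3.2]{PP} reduce a single-output realization over an algebraically closed field to $d$ states by fixing the other states.

Local identifiability can be \emph{tested} in randomized polynomial time, for one experiment \cite{Sed} and for several \cite{multi}. We use the power series technique of \cite{Sed}, and we adapt the argument of \cite{multi} that $p+1$ experiments suffice for $p$ parameters. Replacing variables by random numbers according to the pivots of a Jacobian matrix is used in \cite{IOPS} to speed up identifiability tests. To our knowledge, no polynomial bound was previously known for \emph{constructing} an identifiable model with the same IO-equations.

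Sections~\ref{sec:problem} and~\ref{sec:defs} fix the problem and the notation. Section~\ref{sec:main} contains the main algorithm, and Section~\ref{sec:examples} illustrates it. Triangular-affine models are treated in Section~\ref{sec:ta}.

\section{Problem statement}\label{sec:problem}
We use the formulation of \cite{MOS}. In \eqref{eq:model}, let $x=(x_1,\dots,x_n)$ and $\alpha=(\alpha_1,\dots,\alpha_p)$, and let $f$ and $g$ be tuples of rational functions over $\Q$. Put $L=\Q(\alpha)$, and write $K\alg$ for an algebraic closure of a field $K$.

A \emph{reparametrization} of $\Sigma$ consists of a tuple $\beta$ from $L\alg$, a tuple $w$ from $L(x,u,u',\dots)\alg$, and rational functions $F,G$ such that
\begin{equation}\label{eq:new}
\begin{cases}
w'=F(w,\beta,u,u',\dots),\\
y=G(w,\beta,u,u',\dots)
\end{cases}
\end{equation}
holds and \eqref{eq:new}, read as a model with indeterminate states, has the same IO-equations as $\Sigma$. Let $k\subset L$ be the field of globally IO-identifiable functions, defined below. The reparametrization is \emph{locally IO-identifiable} if $\beta$ is algebraic over $k$, and \emph{globally IO-identifiable} if $\beta\subset k$. The problem is to find reparametrizations with these properties.

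\section{Definitions and notation}\label{sec:defs}
\begin{enumerate}
\item For a field $K$ of constants, $K\du=K(u,u',\dots)$, and $K\{y,u\}$ is the ring of polynomials in $y$, $u$, and their derivatives.
\item The \emph{Lie derivative} is the derivation
\[
D=\sum_i f_i\frac{\partial}{\partial x_i}+\sum_{i,j}u_i^{(j+1)}\frac{\partial}{\partial u_i^{(j)}}
\]
of $L(x)\du$. It extends uniquely to the algebraic closure. We write $\eta'=D\eta$ and identify $y$ with $g$.
\item The \emph{IO-ideal} $J$ is the kernel of $L\{y,u\}\to L(x)\du$. The \emph{IO-equations} are its monic characteristic presentation \cite{OPT}. The same definition applies to a model over any field of constants. It commutes with extension of that field, so an IO-ideal stays prime over every extension. Two models have the same IO-equations if and only if their IO-ideals agree over a common field.
\item The field $k$ is the field of definition of $J$, that is, the smallest field over which $J$ has a set of generators. It does not change when the constants are extended, and it is generated by the coefficients of the IO-equations \cite{OPT}. For $K\supset k$, we write $J_K$ for the ideal of $K\{y,u\}$ generated by $J\cap k\{y,u\}$.
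\item We put $r=\trdeg k/\Q$ and $d=\trdeg L\langle u,y\rangle/L\du$. The number $d$ is the sum of the orders of the IO-equations in the outputs, and we call it the \emph{order} of $\Sigma$. Every reparametrization has at least $d$ states. It also has at least $r$ parameters, since $k\subset\Q(\beta)$.
\item Inside $L(x)\du$, we put
\[
E=k\langle u,y\rangle,\qquad \Obs=E\cap L(x).
\]
A globally IO-identifiable reparametrization is \emph{globally observable} if $w\subset E$.
\item A \emph{(straight-line) program} is a sequence of operations $+,-,\times,\div$ that starts from variables and the constant $1$ and never divides by the zero function. Its \emph{size} is the total number of operations, variables, and outputs. A model written in the usual way converts to a program of size polynomial in the length of its description.
\end{enumerate}

We use the Jacobian criterion for algebraic independence and the basic properties of linear disjointness \cite[Chapter~VIII]{Lang}. In particular, if two extensions of a field are free (algebraically independent) over it and one of them is regular, then they are linearly disjoint. We also use three standard facts about programs of size $s$.
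\begin{enumerate}
\item[(S1)] Programs for the first partial derivatives can be built in time polynomial in $s$.
\item[(S2)] One can test whether a program computes zero, with error probability at most $\varepsilon$, in a number of bit operations polynomial in $s$ and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, all nonzero intermediate functions of the program are defined and nonzero at a random integer point whose bit length is polynomial in $s$ and $\log(1/\varepsilon)$ \cite{Schwartz,IM}. Hence Gaussian elimination on a matrix given by a program takes randomized polynomial time: append the row operations to the program and test the candidate pivots.
\item[(S3)] From a program for $f,g$, one can build a program for $y,\dots,y^{(m)}$ in time polynomial in $s$ and $m$ (cf.~\cite{Sed}). Indeed, apply $m$ Picard iterations to power series modulo $t^{m+1}$, with input $\sum_j u^{(j)}t^j/j!$. This divides only by integers and by the divisors of the given program.
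\end{enumerate}

Part (b) of the next lemma is a case of \cite[Proposition~4.7]{DPR}, which extends a result of Sontag and Wang on input-affine models. We include a proof.

\begin{lemma}\label{lem:field}
\begin{enumerate}
\item[(a)] The field $E$ is regular over $k$ and linearly disjoint from $L$ over $k$.
\item[(b)] We have $E=\Obs\du$.
\item[(c)] The extension $\Obs/k$ is finitely generated of transcendence degree $d$. Moreover, $y\subset\Obs(u)$ and $D\Obs\subset\Obs(u)$.
\item[(d)] If $\eta\in E$ is defined at rational values $c$ of $u,u',\dots$, then $\eta|_c\in\Obs$.
\item[(e)] The field $E$ is generated over $k\du$ by $y,\dots,y^{(d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field $E$ is the fraction field of $A=k\{y,u\}/J_k$. The ring $K\otimes_kA$ is a domain for every extension $K$ of $k$, and $L\otimes_kA=L\{y,u\}/J$ embeds in $L(x)\du$.

(b) Write $\partial_{ij}=\partial/\partial u_i^{(j)}$. The extension $E/k\du$ is finitely generated, because $L(x)\du/k\du$ is. For large $j$, the derivation $\partial_{ij}$ kills a set of generators and preserves $k\du$, so it preserves $E$. We have $DE\subset E$ and $[\partial_{ij},D]=\partial_{i,j-1}$ for $j\geq1$. By descending induction, every $\partial_{ij}$ preserves $E$.

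It follows that $E$ and $L(x)$ are linearly disjoint over $\Obs$. Otherwise, take a shortest nontrivial relation $\sum_l e_lb_l=0$ with $e_l\in E$, $e_1=1$, and $b_l\in L(x)$ linearly independent over $\Obs$. Applying $\partial_{ij}$ gives a shorter relation, so all $\partial_{ij}e_l$ vanish. Then all $e_l$ lie in $\Obs$, a contradiction.

Now let $e\in E$, and let $\mu$ range over the monomials in $u,u',\dots$. The family formed by all $\mu$ and all $\mu e$ lies in $E$ and is linearly dependent over $L(x)$, hence over $\Obs$. The monomials alone are independent, so $e\in\Obs\du$.

(c) The field $\Obs$ lies in the finitely generated extension $L(x)$ of $k$. By (a) and (b), $\trdeg\Obs/k=\trdeg E/k\du=d$. Both $y$ and $D\Obs$ lie in $\Obs\du\cap L(x,u)=\Obs(u)$.

(d) A reduced fraction for $\eta$ over $\Obs$ stays reduced over $L(x)$.

(e) Put $E_{-1}=k\du$ and $E_j=E_{j-1}(y^{(j)})$. One of the $d+1$ extensions $E_j/E_{j-1}$ with $0\leq j\leq d$ is algebraic. For this $j$, differentiating minimal polynomials gives $y^{(j+1)}\subset E_j$. Thus $E_j$ is closed under $D$ and equals $E$.
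\end{proof}

\begin{lemma}\label{lem:realize}
Let $w$ be a tuple of $d$ elements of $L(x)\alg$ with $\Obs\subset k(w)$. Then $w'$ and $y$ lie in $k(w,u)$, and the resulting equations form a globally IO-identifiable reparametrization.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:field}(a,c), both $\Obs/k$ and $L\Obs/L$ have transcendence degree $d$. So $w$ is algebraic over $\Obs$ and algebraically independent over $L$, hence over $L\du$. We have $y\subset\Obs(u)\subset k(w,u)$. Differentiating the minimal polynomial of $w_i$ over $\Obs$ and using $D\Obs\subset\Obs(u)$ gives $w_i'\in k(w,u)$. Since $w$ is independent over $L\du$, the IO-ideal of the new model over $L$ is the ideal of all relations satisfied by $(y,u)$. This ideal is $J$.
\end{proof}

\section{Main algorithm}\label{sec:main}
The algorithm for the local problem has four steps, which are justified in the proof of Theorem~\ref{thm:main}.
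\begin{enumerate}
\item Take $p+1$ copies of the model with shared parameters. Find pivot columns in the Jacobian matrix of their output derivatives, taking states before parameters.
\item Freeze the non-pivot states and parameters at random integers. The other coordinates become implicit functions of the original ones.
\item Take the pivot parameters as $\beta$.
\item Take the pivot states of the first copy as $w$, and find $w'$ from a linear system.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be any rational model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] There is a randomized algorithm that takes a program of size $s$ for $f,g$ and a number $0<\varepsilon<1/2$, and uses a number of bit operations polynomial in $s$ and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, it returns a locally IO-identifiable reparametrization
\begin{equation}\label{eq:clean}
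w'=F(w,\beta,u),\qquad y=G(w,\beta,u)
\end{equation}
with exactly $d$ states and $r$ algebraically independent parameters, in which $w$ is algebraic over $\Q(x,\alpha)$. The functions $F,G$ are given by programs. The functions $\beta,w$ are specified by a program for a square system of equations and an integer point at which the implicit function theorem applies.
\item[(b)] If $\Sigma$ has any globally IO-identifiable reparametrization, then it has one of the form \eqref{eq:clean} with $d$ states, all algebraic over $\Q(x,\alpha)$. There is a procedure that halts exactly in this case and returns such a reparametrization.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
\textbf{1) Pivots.}
Let $N=p+1$. Take $N$ copies of $\Sigma$ with states $X=(x^{[1]},\dots,x^{[N]})$, inputs $U=(u^{[1]},\dots,u^{[N]})$, outputs $Y=(y^{[1]},\dots,y^{[N]})$, and common $\alpha$. We identify the first copy with $\Sigma$. Regarding $\alpha$ as states with $\alpha'=0$ gives a model without parameters that has $m=Nn+p$ states.

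Apply Lemma~\ref{lem:field} to this model. The field $B=\Q\langle U,Y\rangle$ equals $B_0\langle U\rangle$, where $B_0=B\cap\Q(\alpha,X)$. It is generated over $\Q\langle U\rangle$ by the list $\Lambda=(Y,\dots,Y^{(m)})$. Hence $\partial\Lambda/\partial(\alpha,X)$ has rank $\rho:=\trdeg B_0/\Q$. Put $E^{[\nu]}=k\langle u^{[\nu]},y^{[\nu]}\rangle$. Since $B\subset E^{[1]}\cdots E^{[N]}$, we have $\rho\leq r+Nd$.

The matrix $\partial\Lambda/\partial X$ is block diagonal. Its $N$ blocks have rank $d$ and differ only in the names of the variables. Choose a set $S$ of $d$ state indices and $d$ entries $\hat h$ of $\Lambda$ from the first copy such that $\det(\partial\hat h/\partial x_S)\neq0$. The $Nd$ columns of the variables $x^{[\nu]}_S$ are independent. Complete them to a basis of the column space of $\partial\Lambda/\partial(\alpha,X)$ by the columns of some parameters $\alpha_P$. Then
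\begin{equation}\label{eq:P}
|P|=\rho-Nd\leq r.
\end{equation}
Call $\alpha_P,x_S^{[1]},\dots,x_S^{[N]}$ the \emph{pivot} coordinates, and denote the other coordinates of $(\alpha,X)$ by $\xi$. Choose $\rho$ entries $\hat H$ of $\Lambda$ whose Jacobian determinant in the pivot coordinates is nonzero.

\medskip\noindent
\textbf{2) Freezing the other coordinates.}
Choose integer values $a$ for $(\alpha,X)$ and $c$ for $U,\dots,U^{(m)}$ at which these two determinants, and all divisors and pivots used to compute them and $\Lambda$, are nonzero. Extend $c$ by zeros to the higher derivatives of $U$. Put $h=\hat h|_c$ and $H=\hat H|_c$. By Lemma~\ref{lem:field}(d), both tuples lie in $B_0$. The $\rho$ entries of $H$ are algebraically independent, so they form a transcendence basis of $B_0$.

The functions $(H,\xi)$ are local analytic coordinates at $a$. Let $\pi$ be the germ of the map given in these coordinates by $(H,\xi)\mapsto(H,\xi(a))$. Equivalently, $\pi$ is the implicit function defined by
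\begin{equation}\label{eq:implicit}
H(\pi)=H(\alpha,X),\qquad \xi(\pi)=\xi(a),\qquad \pi(a)=a.
\end{equation}
Write $\pi=(\tilde\alpha,\tilde x^{[1]},\dots,\tilde x^{[N]})$ and $\tilde x=\tilde x^{[1]}$. We define
\[
\beta=\tilde\alpha_P,\qquad w=\tilde x_S.
\]
The other entries of $\tilde\alpha$ and $\tilde x$ are integers. Below we work in the field generated by $U,U',\dots$ over the meromorphic germs at $a$.

We claim that
\begin{equation}\label{eq:invariant}
\eta(\pi,U,U',\dots)=\eta(\alpha,X,U,U',\dots)
\quad\text{for every $\eta\in B$ regular at $(a,c)$.}
\end{equation}
In the coordinates $(H,\xi,U,U',\dots)$, the derivations $\partial/\partial\xi_i$ kill $\Q(H)\langle U\rangle$. They therefore kill its algebraic extension $B$. So $\eta$ is independent of $\xi$ near $(a,c)$, which proves the claim. Since $f,g,h$ are regular at the chosen point, \eqref{eq:invariant} applies to $h$, to $h'$, and to the derivatives of $Y$ of every order.

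\medskip\noindent
\textbf{3) The new parameters are locally IO-identifiable.}
At this stage, $\beta$ could depend on the states. We first find a copy whose inputs and outputs are independent of $\beta$.

Put $K=k(\beta)$, $C_0=k$, and $C_\nu=E^{[1]}\cdots E^{[\nu]}$. The $p+2$ numbers $\trdeg C_\nu(\beta)/C_\nu$, $0\leq\nu\leq N$, are nonincreasing and lie between $0$ and $p$. Fix $\nu$ such that the numbers for $\nu-1$ and $\nu$ agree, and write $C=C_{\nu-1}$. Then $KC$ and $CE^{[\nu]}$ are free over $C$. For every finite tuple $e$ from $E^{[\nu]}$,
\[
\trdeg(e/K)\geq\trdeg(e/KC)=\trdeg(e/C)\geq\trdeg(e/LC)=\trdeg(e/L)=\trdeg(e/k).
\]
The last two equalities hold because different copies involve disjoint sets of indeterminates over $L$, and by Lemma~\ref{lem:field}(a). Thus $E^{[\nu]}$ and $K$ are free over $k$. As $E^{[\nu]}/k$ is regular, they are linearly disjoint. So the polynomial relations over $K$ among $y^{[\nu]}$, $u^{[\nu]}$, and their derivatives form exactly the ideal $J_K$.

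Consider the specialized model $\Sigma(\tilde\alpha)$, with new indeterminate states and with $K$ regarded as a field of constants. It is well defined by the choice of $a$. Let $\tilde J\subset K\{y,u\}$ be its IO-ideal. A polynomial in $\tilde J$ vanishes on the output derivatives of $\Sigma(\tilde\alpha)$ identically in the states. Substitute $\tilde x^{[\nu]}$ for the states. By \eqref{eq:invariant}, the polynomial vanishes at $(y^{[\nu]},u^{[\nu]})$. Hence $\tilde J\subset J_K$.

The order of a model is the rank of the Jacobian matrix of its output derivatives with respect to the states. Rank cannot increase under specialization, so $\Sigma(\tilde\alpha)$ has order at most $d$. The map
\[
K\du\{y\}/(\tilde J)\longrightarrow K\du\{y\}/(J_K)
\]
is therefore a surjection from a domain of transcendence degree at most $d$ over $K\du$ onto a domain of transcendence degree $d$. Such a map is injective. Both $\tilde J$ and $J_K$ are prime and meet $K\{u\}$ in zero, so $\tilde J=J_K$.

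The ideal $\tilde J$ is defined over $\Q(\beta)$, and hence $k\subset\Q(\beta)$. With \eqref{eq:P}, this gives
\[
r\leq\trdeg\Q(\beta)/\Q\leq|P|\leq r.
\]
Thus $\beta$ consists of $r$ algebraically independent elements, and they are algebraic over $k$. In particular, $\beta\subset L\alg$.

\medskip\noindent
\textbf{4) The new ODE system.}
By \eqref{eq:invariant},
\begin{equation}\label{eq:three}
h(\tilde x,\tilde\alpha)=h(x,\alpha),\qquad
h'(\tilde x,\tilde\alpha,u)=h'(x,\alpha,u),\qquad
g(\tilde x,\tilde\alpha,u)=y,
\end{equation}
where $h'=(\partial h/\partial x)f$. The first of these is a square system in $w$ with invertible Jacobian matrix. So $w$ is algebraic over $\Q(\beta,h(x,\alpha))$, and therefore over $L(x)$. The $d$ entries of $h(x,\alpha)$ lie in $\Q(\beta,w)$ and are algebraically independent over $L\alg$. Hence $w$ is algebraically independent over $L\alg\du$.

Apply $D$ to the first system in \eqref{eq:three}. Using $\beta'=0$ and the other two identities, we obtain \eqref{eq:clean} with
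\begin{equation}\label{eq:FG}
F=\left[\Big(\frac{\partial h}{\partial x_S}\Big)^{-1}\frac{\partial h}{\partial x}\,f\right](\tilde x,\tilde\alpha,u),
\qquad G=g(\tilde x,\tilde\alpha,u).
\end{equation}
By the independence of $w$, the IO-ideal of this model over $L\alg$ is the ideal of all relations of $(y,u)$ over $L\alg$. This is $J_{L\alg}$, so the IO-equations are unchanged.

\medskip\noindent
\textbf{Complexity.}
Both $N$ and $m$ are polynomial in $s$. By (S3) and (S1), programs for $\Lambda$ and its Jacobian matrix can be built in polynomial time. By (S2), the choices of $S,P,\hat h,\hat H,a,c$ take polynomially many zero tests and one random point. We divide the error allowance $\varepsilon$ among them. Step~3 requires no computation.

The output consists of \eqref{eq:implicit} and \eqref{eq:FG}. To invert the matrix in \eqref{eq:FG}, we reuse the elimination that computed $\det(\partial\hat h/\partial x_S)$. All divisors are nonzero at $(a,c)$, so freezing $\xi$ creates no division by the zero function.
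\end{proof}

\begin{proof}[Proof of (b)]
Write the entries of $y,\dots,y^{(d)}$ as reduced fractions in $u,u',\dots$, each with one coefficient normalized to $1$. Let $o$ be the tuple of all their coefficients. By Lemma~\ref{lem:field}(b,e), $\Obs=k(o)$. Call a tuple $\psi$ from $k(t_1,\dots,t_d)$ \emph{admissible} if it satisfies all polynomial relations of $o$ over $k$ and its Jacobian matrix has rank $d$.

Suppose that a globally IO-identifiable reparametrization exists. It is a model over $k$ with IO-ideal $J_k$. So $E$ embeds over $k$ in the field generated by its indeterminate states and by $u,u',\dots$. The image of $o$ is a tuple of rational functions over $k$ in finitely many of these variables, with Jacobian matrix of rank $d$. Keep the $d$ variables of a nonzero $d\times d$ minor. Give the others integer values at which the tuple stays defined and the minor stays nonzero. The result is admissible.

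Conversely, let $\psi$ be admissible. Then $k[o]\to k[\psi]$ is a surjection between domains of transcendence degree $d$, hence an isomorphism. The inverse isomorphism $k(\psi)\to\Obs$ extends to an embedding of the finite extension $k(t_1,\dots,t_d)$ in $L(x)\alg$. The image $w$ of $(t_1,\dots,t_d)$ satisfies $\Obs\subset k(w)$, and Lemma~\ref{lem:realize} applies.

The procedure computes $k$ from the IO-equations. It computes the relations of $o$ over $L$ by elimination. By Lemma~\ref{lem:field}(a), these are generated by the relations over $k$. It then enumerates the countably many tuples $\psi$ until one is admissible. The new states are given by $\psi(w)=o$. Finally, it expresses $y$ and $o'$ in terms of $o$ and $u$ over $k$, which is a subfield membership computation. This gives $G$, and $F$ is the solution of $(\partial\psi/\partial t)(w)\,F=o'$.
\end{proof}

\begin{remark}
The model $x'=0$, $y=R(\alpha)x$ has order $0$ if and only if $R=0$. So a deterministic version of Theorem~\ref{thm:main}(a) would give a deterministic polynomial-time algorithm for polynomial identity testing.
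\end{remark}

\section{Explaining the algorithm using examples}\label{sec:examples}
\subsection{More states than the order}
Consider
\[
x_1'=\alpha_1x_1,\qquad x_2'=(\alpha_2+ux_1x_2)x_2,\qquad y=x_1x_2.
\]
The IO-equation is $y'=(\alpha_1+\alpha_2)y+uy^2$, so $d=r=1$ while $n=2$. Take $S=P=\{1\}$ and $h=x_1x_2$, and freeze $x_2=1$ and $\alpha_2=0$. Then \eqref{eq:implicit} and \eqref{eq:FG} give
\[
\beta=\alpha_1+\alpha_2,\qquad w=x_1x_2,\qquad w'=\beta w+uw^2,\qquad y=w.
\]
Simply deleting the equation of the frozen state would give $w'=\beta w$, which has the wrong IO-equation. The matrix factor in \eqref{eq:FG} corrects this.

\subsection{Why several copies are used}
The model
\[
x_1'=0,\qquad x_2'=x_1x_2+\alpha_1x_1+\alpha_2,\qquad y=x_2
\]
is taken from \cite[Section~4]{multi}. Its IO-equation is $yy''-(y')^2+\alpha_1y''+\alpha_2y'=0$, so $d=2$ and $k=\Q(\alpha_1,\alpha_2)$. The output derivatives depend only on $x_1$, $x_2$, and $\alpha_1x_1+\alpha_2$. With one copy, the Jacobian matrix would have rank $3$. A parameter would then be frozen, and the IO-equation would change. With three copies, the rank is $8=3d+2$, and both parameters are kept.

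\section{Triangular-affine models}\label{sec:ta}
We now give a condition on the form of the equations that guarantees a globally IO-identifiable reparametrization. It places no restriction on how the parameters and the inputs enter the model.

\subsection{General existence result}
The \emph{degree} of a rational function of one variable is the larger of the degrees of its numerator and denominator in lowest terms.

\begin{definition}\label{def:ta}
The model \eqref{eq:model} is \emph{triangular-affine} if its states can be split into tuples $v=(v_1,\dots,v_\ell)$ and $z$, either of which may be empty, so that the following conditions hold.
\begin{enumerate}
\item[(T1)] For each $j\leq\ell$, some derivative $\eta_j$ (of order $\geq0$) of some output involves no states other than $v_1,\dots,v_j$. As a function of $v_j$, it is a nonconstant polynomial or has odd degree.
\item[(T2)] The entries of $f$ and $g$ are polynomials of degree at most $1$ in $z$ over $L(v,u)$.
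\end{enumerate}
The model is \emph{affine in the unmeasured states} if (T2) holds for a splitting in which every $v_j$ is an output. In that case (T1) holds with $\eta_j=v_j$.
\end{definition}

Linear and bilinear models are triangular-affine with $\ell=0$. Another family consists of the chains with $y=x_1$ in which, for $i<n$, the function $f_i$ involves only the states $x_1,\dots,x_{i+1}$ and is a nonconstant polynomial, or has odd degree, in $x_{i+1}$. Indeed, induction gives $y^{(i)}=A_i+B_if_i$ with $A_i,B_i\in L(x_1,\dots,x_i)\du$ and $B_i\neq0$.

\begin{theorem}\label{thm:exist}
Every triangular-affine model has a globally IO-identifiable and globally observable reparametrization of the form \eqref{eq:clean} with $d$ states, all of which lie in $\Q(x,\alpha)$. There is an algorithm that finds one and terminates on every such model.
\end{theorem}

We will show that $\Obs$ is purely transcendental over $k$. The difficulty is that the coordinates in Definition~\ref{def:ta} need not lie in $\Obs$, or even in $L\Obs$. The next lemma passes from these coordinates to $\Obs$, one variable at a time.

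\begin{lemma}\label{lem:tower}
Let $L\du=\cN_0\subset\dots\subset\cN_b\subset L(x)\du$ be fields with $E\subset\cN_b$ and $\cN_j=\cN_{j-1}(t_j)$, where $t_j$ is transcendental over $\cN_{j-1}$. Suppose that, for each $j\geq1$, some $\eta_j\in E\cap\cN_j$ is a nonconstant polynomial or has odd degree as a function of $t_j$ over $\cN_{j-1}$. Then $\Obs$ is purely transcendental over $k$.
\end{lemma}

\begin{proof}
Put $\cM_j=E\cap\cN_j$. By Lemma~\ref{lem:field}(a), $E$ and $\cN_0$ are linearly disjoint over $k\du$. Hence $\cM_0=k\du$ and $\trdeg\cM_j/\cM_0\leq j$. Equality holds because $\eta_1,\dots,\eta_j$ are algebraically independent over $\cN_0$. Since $\cN_{j-1}$ is algebraically closed in $\cN_j$, the field $\cM_{j-1}$ is algebraically closed in $\cM_j$. So $\cM_j$ is the function field of a smooth, projective, geometrically irreducible curve $\Gamma$ over $\cM_{j-1}$.

Let $\Omega=\cN_{j-1}\alg$. The transcendence basis $\eta_j$ of $\cM_j/\cM_{j-1}$ is transcendental over $\Omega$. Thus $\cM_j$ and $\Omega$ are free over $\cM_{j-1}$, and by regularity they are linearly disjoint. The function field of $\Gamma_\Omega$ is therefore the subfield $\Omega\cM_j$ of $\Omega(t_j)$. So the map defined by $\eta_j$ factors as
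\[
\mathbb P^1_\Omega\longrightarrow\Gamma_\Omega\longrightarrow\mathbb P^1_\Omega,
\]
where the first map is surjective. In particular, $\Gamma$ has genus $0$.

If $\eta_j$ is a polynomial in $t_j$, then it has exactly one pole on $\Gamma_\Omega$. A closed point of $\Gamma$ of degree $e$ splits into $e$ points over $\Omega$, so this pole comes from a point of degree $1$. If $\eta_j$ has odd degree in $t_j$, then the degree of its polar divisor on $\Gamma$ divides that odd number. In both cases, $\Gamma$ has a divisor of odd degree. Adding a multiple of a canonical divisor, which has degree $-2$, gives a divisor of degree $1$. By the Riemann--Roch theorem, $\Gamma\cong\mathbb P^1$ over $\cM_{j-1}$.

It follows that $\Obs\du=E=\cM_b$ is purely transcendental over $k\du$. Let $Z$ be a $k$-variety with function field $\Obs$. We have obtained mutually inverse rational maps between $Z$ and $\mathbb A^d$ over $k\du$. They involve finitely many of the indeterminates $u,u',\dots$. They remain defined and mutually inverse when these take values in a nonempty Zariski open set. That set has a rational point, so $Z$ is birational to $\mathbb A^d$ over $k$.
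\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We build a tower as in Lemma~\ref{lem:tower}. By (T1), its first $\ell$ steps can be $\cN_j=L\du(v_1,\dots,v_j)$. Write $\eta=(\eta_1,\dots,\eta_\ell)$, and put
\[
R_i=L\du(v,v',\dots,v^{(i)}),\qquad \mathcal A_i=R_i+\sum_jR_iz_j.
\]
By (T2), the entries of $v'$, $z'$, and $y$ lie in $\mathcal A_0$. By the chain rule, so do those of $\eta'$. The Leibniz rule gives $D\mathcal A_i\subset\mathcal A_{i+1}$. Hence
\begin{equation}\label{eq:level}
y^{(i)},\ \eta^{(i+1)}\subset\mathcal A_i\qquad(i\geq0).
\end{equation}
We say that these elements have \emph{level} $i$. They all lie in $E$. By (T1), $v$ is algebraic over $L\du(\eta)$. Differentiation then shows that
\begin{equation}\label{eq:Ralg}
R_i\text{ is algebraic over }L\du(\eta,\dots,\eta^{(i)}).
\end{equation}

We process the elements \eqref{eq:level} one at a time, in order of level. We maintain a field $\cN$, the current top of the tower, and a subtuple $z_T$ of $z$ such that
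\begin{itemize}
\item $\cN$ contains $L\du(v)$ and all elements processed so far;
\item $z_T$ is algebraically independent over $\cN$;
\item every entry of $z$ is an affine function of $z_T$ over $\cN$.
\end{itemize}
These conditions give $L(x)\du=\cN(z_T)$, so $\cN$ is algebraically closed in $L(x)\du$. We start with $\cN=\cN_\ell$ and $z_T=z$.

Let $\theta$ be the next element, of level $i$. The field $\cN$ contains $\eta,\dots,\eta^{(i)}$, so it contains $R_i$ by \eqref{eq:Ralg}. By \eqref{eq:level}, we can write
\begin{equation}\label{eq:row}
\theta=b_0+\sum_{j\in T}b_jz_j\qquad\text{with }b_0,b_j\in\cN.
\end{equation}
If $b_j=0$ for all $j\in T$, then $\theta\in\cN$, and we change nothing. Otherwise, we pick $j\in T$ with $b_j\neq0$, replace $\cN$ by $\cN(\theta)$, solve \eqref{eq:row} for $z_j$, and remove $j$ from $T$. This preserves the three conditions. It adds a step to the tower whose generator $\theta$ lies in $E$, so the step satisfies the hypothesis of Lemma~\ref{lem:tower}.

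At most $|z|$ steps are added, and the last field contains every $y^{(i)}$, hence $E$. By Lemma~\ref{lem:tower}, $\Obs=k(w)$ for a tuple $w$ of $d$ elements. Lemma~\ref{lem:realize} gives the reparametrization, and $w\subset\Obs=E\cap\Q(x,\alpha)$. To find $w$, enumerate the $d$-tuples in $\Obs=k(o)$ and test whether $o\subset k(w)$. We have just shown that this search terminates.
\end{proof}

\begin{remark}
In \cite[Section~V]{MOS}, a two-state model with $y=x_1$ and $x_1'=b^2x_1+ab(x_2^2+x_2)$ is given for which the method of that paper introduces radicals. This model is triangular-affine, with $\eta=(y,y')$. So the radicals can be avoided, and indeed one can take $w=(y,y')$.
\end{remark}

\subsection{A sharp threshold}
\begin{corollary}\label{cor:sharp}
Fix integers $q,e\geq0$. Consider the models whose outputs are some of the states, which have at most $q$ other states, and whose right-hand sides are polynomials of degree at most $e$ in those other states. The coefficients may be any rational functions of the outputs, inputs, and parameters. All these models have globally IO-identifiable reparametrizations if and only if $q\leq1$ or $e\leq1$.
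\end{corollary}

\begin{proof}
If $e\leq1$ or all states are measured, Theorem~\ref{thm:exist} applies directly. Suppose that there is one unmeasured state. If it occurs in the equation of a measured state $y_i$, then $y_i'$ is a nonconstant polynomial in it, and Definition~\ref{def:ta} holds with $z$ empty. Otherwise, this state can be deleted without changing the IO-ideal.

For the converse, we use a conic without rational points, in the spirit of the counterexample in \cite{OPPS}. The following model has $q=e=2$:
\begin{equation}\label{eq:counter}
\begin{gathered}
v_1'=z_1^2+bz_2^2,\qquad v_2'=a(z_1^2-bz_2^2),\qquad v_3'=2z_1z_2,\\
z_1'=z_2'=0,\qquad y=(v_1,v_2,v_3).
\end{gathered}
\end{equation}
The six functions $y,y'$ have transcendence degree $5$ over $\Q(a,b)$. They satisfy the irreducible relation
\begin{equation}\label{eq:conic}
(y_2')^2-a^2(y_1')^2+a^2b\,(y_3')^2=0.
\end{equation}
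So $J$ is generated by \eqref{eq:conic} and the entries of $y^{(j)}$ for $j\geq2$. Hence $k\subset\Q(a^2,b)$ and $y_3'\notin J$.

A globally IO-identifiable reparametrization would give a solution of \eqref{eq:conic} with $y_3'\neq0$ in a field $\Q(a^2,b,t_1,\dots,t_l)$, where the $t_i$ are indeterminates. Take the $b$-adic valuation of this field. Since $a^2$ is not a square in the residue field $\Q(a^2,t_1,\dots,t_l)$, the element $(y_2')^2-a^2(y_1')^2$ is zero or has even valuation. The last term of \eqref{eq:conic} has odd valuation, a contradiction.
\end{proof}

\begin{remark}
Rational functions of degree $2$ cannot be allowed in (T1). The model
\[
v_1'=z+b/z,\qquad v_2'=a(z-b/z),\qquad z'=0,\qquad y=(v_1,v_2)
\]
satisfies $(y_2')^2-a^2(y_1')^2+4a^2b=0$, and the same argument applies to it.
\end{remark}

\subsection{Models that are affine in the unmeasured states}
For these models, linear algebra can replace the search in Theorem~\ref{thm:exist}.

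\begin{example}
The computation for a glucose-insulin model from \cite{Karin} is reported in \cite{MOS} as unfinished after 20 days. With glucose $v$ as the output, models of this type have the form
\[
v'=u-(a_1+a_2z_1)v,\qquad z_1'=a_3\mu(v)z_2-a_4z_1,\qquad z_2'=\lambda(v)z_2,\qquad y=v.
\]
Let $\lambda$ and $\mu\neq0$ be any rational functions of $v$ and of further parameters. Put
\[
w_1=v,\qquad w_2=\frac{y'-u}{y}=-a_1-a_2z_1,\qquad w_3=w_2'=a_2\big(a_4z_1-a_3\mu(v)z_2\big).
\]
Then $w\subset\Obs$ and $L(w)=L(v,z_1,z_2)$, so $\Obs=k(w)$ by linear disjointness. We have $w_3+a_4w_2+a_1a_4=-a_2a_3\mu(v)z_2$. Differentiating this identity, and writing $\mu_v=\partial\mu/\partial v$, we obtain
\[
\begin{cases}
w_1'=u+w_1w_2,\qquad w_2'=w_3,\qquad y=w_1,\\[2pt]
w_3'=-a_4w_3+(w_3+a_4w_2+a_1a_4)\Big(\lambda(w_1)+\dfrac{\mu_v(w_1)}{\mu(w_1)}(u+w_1w_2)\Big).
\end{cases}
\]
By Lemma~\ref{lem:realize}, the right-hand sides lie in $k(w,u)$, whatever the degrees of $\lambda$ and $\mu$.
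\end{example}

\begin{theorem}\label{thm:fast}
Let a model that is affine in the unmeasured states be given by a program of size $s$, together with the splitting $x=(v,z)$. There is a randomized algorithm with bit complexity polynomial in $s$ and $\log(1/\varepsilon)$ that, with probability at least $1-\varepsilon$, returns a reparametrization as in Theorem~\ref{thm:exist} in the following form:
\begin{itemize}
\item a program in $x,\alpha$ for the new states $w$;
\item a program in $w,u,\alpha$ for the right-hand sides $F,G\subset k(w,u)$.
\end{itemize}
The new parameters are the normalized coefficients of $F$ and $G$. The algorithm does not list them, as there may be exponentially many.
\end{theorem}

\begin{proof}
Run the process from the proof of Theorem~\ref{thm:exist} with $\eta=v$ on the levels $0,\dots,n$. Let $\hat w$ consist of $v$ and the elements $\theta$ that are adjoined. This tuple lies in $E$ and is algebraically independent over $L\du$. By Lemma~\ref{lem:field}(e), $E\subset L\du(\hat w)$. Hence $|\hat w|=d$, and the final tuple $z_T$ has $n-d$ entries.

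We first carry out this process on programs. Introduce indeterminate tuples $V_0,\dots,V_n$, and substitute $\sum_i V_it^i/i!$ for $v$ in the equations for $z$. Solve these equations by Picard iteration as in (S3). Then expand $g$ and the right-hand sides for $v$ along the solution. For each $\theta$ of level $i$, this gives a program of polynomial size for a function
\[
\Theta\in L\du(V_0,\dots,V_i)[z],\qquad \deg_z\Theta\leq1,\qquad \theta=\Theta(v,\dots,v^{(i)},z).
\]
The coefficients of $\Theta$ in $z$ can be read off from its value and gradient at $z=\zeta$, where $\zeta$ is a tuple of new indeterminates. After we substitute programs for $v,\dots,v^{(i)}$, the process is Gaussian elimination on these rows of coefficients. By (S2), it finds $\hat w$ and the pivots in randomized polynomial time.

Next we repeat the same elimination with the entries of $\hat w$ as the given quantities. When we reach an element $\theta$ of level $i$, we already have programs for $v,\dots,v^{(i)}$ in terms of $\hat w$. So we have programs for the coefficients of $\Theta$, and hence for those in \eqref{eq:row}. If $\theta$ was adjoined, then it is an entry of $\hat w$, and we solve for the pivot variable. If not, then $\theta=b_0$. At the end we have a program $\sigma$ of polynomial size with
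\begin{equation}\label{eq:inverse}
x=\sigma(\hat w,z_T;\alpha,\zeta,u,u',\dots).
\end{equation}

Replace $u,u',\dots$ in $\hat w$ and $\sigma$ by new indeterminates $c$, and call the resulting tuple $w$. With indeterminate tuples $W$ and $Z$ of lengths $d$ and $n-d$, form the programs
\begin{equation}\label{eq:fastFG}
F=\Big(\frac{\partial w}{\partial x}f\Big)\Big|_{x=\sigma(W,Z;\alpha,\zeta,c)},\qquad
G=g\big|_{x=\sigma(W,Z;\alpha,\zeta,c)}.
\end{equation}
They do not divide by zero, because $(W,Z)\mapsto\sigma$ is birational by \eqref{eq:inverse}. Choose random integer values for $c$, $\zeta$, and $Z$. By (S2), with high probability none of the divisors in the programs \eqref{eq:inverse} and \eqref{eq:fastFG} becomes zero. We divide the error allowance between this choice and the zero tests.

Substitute first the values of $c$ and $\zeta$. Then $w\subset\Obs$ by Lemma~\ref{lem:field}(d), and $L(x)=L(w,z_T)$ by \eqref{eq:inverse}. As $(w,z_T)$ has $n$ entries, $L(w)$ has transcendence degree $d$ over $L$ and is algebraically closed in $L(x)$. Therefore $L\Obs=L(w)$, and linear disjointness gives $\Obs=k(w)$.

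By Lemma~\ref{lem:realize}, $w'$ and $y$ are rational functions of $w$ and $u$ over $k$. By \eqref{eq:inverse}, the programs \eqref{eq:fastFG} compute these functions of $W$ and $u$. The functions do not depend on $Z$, so substituting the value of $Z$ leaves them unchanged.
\end{proof}

\section{Conclusion and future work}
A locally IO-identifiable reparametrization with the fewest states and parameters can be constructed in randomized polynomial time, with the change of variables in implicit form. A globally IO-identifiable one can be found by search whenever it exists, and it always exists for triangular-affine models.

Two computational questions remain. The first is whether Theorem~\ref{thm:fast} extends to all triangular-affine models, for which we have proved termination but no complexity bound. The second is whether its output can be rewritten as a short program in a few generators of $k$ in place of $\alpha$. We have not implemented the algorithms or tried to optimize the exponents in their running times.

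\begin{thebibliography}{99}
\bibitem{MOS} N.~Meshkat, A.~Ovchinnikov, and T.~Scanlon, ``Algorithm to find new identifiable reparametrizations of parametric rational ODE models,'' arXiv:2310.03057.
\bibitem{OPPS} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, and T.~Scanlon, ``Identifiable specializations for ODE models,'' arXiv:2308.16273.
\bibitem{FOS} S.~Falkensteiner, A.~Ovchinnikov, and J.~R.~Sendra, ``Algorithm for globally identifiable reparametrizations of ODEs,'' arXiv:2401.00762.
\bibitem{DPR} A.~Demin, G.~Pogudin, and C.~Rackauckas, ``Observable functions of rational ODE models and how to find them,'' arXiv:2609.06134.
\bibitem{SI} StructuralIdentifiability.jl documentation, tutorial ``Reparametrizations,'' \texttt{docs.sciml.ai/StructuralIdentifiability}.
\bibitem{Forsman} K.~Forsman, ``On rational state space realizations,'' in \emph{Proc. IFAC Symposium on Nonlinear Control Systems Design}, 1992.
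\bibitem{PP} D.~Pavlov and G.~Pogudin, ``On realizing differential-algebraic equations by rational dynamical systems,'' in \emph{Proc. ISSAC}, 2022; arXiv:2203.03555.
\bibitem{Sed} A.~Sedoglavic, ``A probabilistic algorithm to test local algebraic observability in polynomial time,'' \emph{J. Symbolic Comput.}, vol.~33, pp.~735--755, 2002.
\bibitem{multi} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, and T.~Scanlon, ``Multi-experiment parameter identifiability of ODEs and model theory,'' arXiv:2011.10868.
\bibitem{IOPS} I.~Ilmer, A.~Ovchinnikov, G.~Pogudin, and P.~Soto, ``More efficient identifiability verification in ODE models by reducing non-identifiability,'' arXiv:2204.01623.
\bibitem{OPT} A.~Ovchinnikov, G.~Pogudin, and P.~Thompson, ``Parameter identifiability and input-output equations,'' arXiv:2007.14787.
\bibitem{Lang} S.~Lang, \emph{Algebra}, rev. 3rd ed. Springer, 2002.
\bibitem{Schwartz} J.~T.~Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, pp.~701--717, 1980.
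\bibitem{IM} O.~H.~Ibarra and S.~Moran, ``Probabilistic algorithms for deciding equivalence of straight-line programs,'' \emph{J. ACM}, vol.~30, pp.~217--228, 1983.
\bibitem{Karin} O.~Karin, A.~Swisa, B.~Glaser, Y.~Dor, and U.~Alon, ``Dynamical compensation in physiological circuits,'' \emph{Mol. Syst. Biol.}, vol.~12, art.~886, 2016.
\end{thebibliography}
\end{document}
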